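# Which Defiers Matter? Monotonicity and the Shape of the Local IV Curve

Claude

*Autonomous unpublished manuscript*

**Abstract**

Marginal treatment effect (MTE) analysis assumes that there are no defiers between any two values of the instrument. For a binary treatment and a valid instrument with finitely many values, this paper determines which of these restrictions are needed. Split the instrument's values into runs over which the local IV curve falls or rises, the two extreme values forming runs of their own. If there are no defiers between different runs, the curve is exactly the MTE curve of an index that ranks subjects consistently with their treatment decisions. Defiers within runs are unrestricted, and so are their outcomes. Conversely, when the data strictly satisfy the testable implications of monotonicity, no weaker set of pairwise no-defiers restrictions is enough. In particular, a monotone curve requires no assumption on defiers if the propensity score ranges from 0 to 1. With bounded outcomes, inequalities on observables suffice for a Wald ratio to be a local effect, again with no assumption on defiers. The results concern mean effects. The index is not identified and may depend on the outcome.

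## 1 Introduction

When an instrument takes several values, researchers often order them by treatment rate and compute the Wald ratio between consecutive values. The resulting local IV curve is read as a marginal treatment effect (MTE) curve: the effect of the treatment as a function of subjects' resistance to it (Heckman & Vytlacil 2005). This reading rests on a no-defiers (ND) condition, imposed on every pair of values (Imbens & Angrist 1994, Vytlacil 2002). This paper finds the pairs on which it has to be imposed. They can be read off the curve itself.

ND is often credible for a few pairs only. Take randomly assigned judges first. They differ in skill and in tastes, and they do not rank cases alike (Chan et al. 2022, Sigstad 2026). Two judges with similar incarceration rates are unlikely to incarcerate nested sets of defendants.

Multiple instruments are a second case (Mogstad et al. 2021). Offering every incentive plausibly maximizes each subject's take-up, and offering none minimizes it. But subjects need not agree on whether a tuition subsidy is a stronger incentive than a nearby college.

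A third case is an experiment with an arm that has no access to treatment, an arm in which treatment is compulsory, and several arms receiving different flyers. The design rules out defiers involving the first two arms. It says nothing about defiers between two flyers.

de Chaisemartin (2013, 2017) showed that a Wald ratio can remain a local effect in the presence of defiers. Under his compliers-defiers (CD) condition, a subgroup of compliers offsets the defiers, and the ratio is the average effect among the other compliers. But CD restricts the unobserved outcomes of defiers. The 2013 paper asks how close CD is to being testable, and whether it can be given a foundation in choice behavior. Moreover, applying CD pair by pair does not yield an MTE curve, because it does not say that the resulting groups are disjoint or ordered.

I keep his idea that the relevant subpopulation need only be shown to exist, and I drop the restriction on defiers' outcomes. Instrument independence and exclusion are maintained throughout. There are three main results.

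The first concerns the whole curve. Group the instrument's values into runs over which the curve falls or rises, and let the two extreme values be runs of their own. If there are no defiers between different runs, the local IV curve is exactly the MTE curve of a resistance index defined on the actual population. This index ranks a subject earlier when the set of instrument values under which she gets treated is larger. The condition is also necessary among pairwise ND restrictions, when the data strictly satisfy the testable implications of ND. If the restrictions leave out one pair in different runs, an arbitrarily small share of defiers can destroy the conclusion without changing the distribution of the data.

For a monotone curve, such as a linear one, only the pairs involving an extreme value are therefore needed. All other decisions may be arbitrary. If the extreme treatment rates are 0 and 1, no assumption on defiers remains.

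The second result concerns a weaker conclusion: that the Wald ratios are average effects in disjoint groups of the usual sizes. For this, ND is sufficient, and in the same sense necessary, between the values at which the curve crosses a common level. Here the extreme values count as crossing every level.

The third result uses no ND restriction. When outcomes are bounded above, explicit inequalities on observables imply that a given Wald ratio is the average effect in a subpopulation whose size is the first stage. They hold on a nonempty open set of distributions of the data. There, the conclusion is true in every data generating process (DGP) compatible with the data.

These results have limits. They concern mean effects, and I show that they generically do not extend to the two mean potential outcomes taken separately. The index is not identified and can vary with the outcome. Subjects need not actually choose according to it, so it does not predict who would respond to a new policy; see Kolesár et al. (2026) on that question. Finally, with a binary instrument my two conditions reduce to ND, so they do not nest CD.

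Apart from de Chaisemartin's, the closest paper is Sigstad (2024). He shows that ND relative to the extreme values identifies certain integrals of the local IV curve, and concludes that the curve itself is not meaningful without monotonicity. I show that the same restrictions give a monotone curve an exact interpretation. Stochastic monotonicity (Small et al. 2017) and average monotonicity (Frandsen et al. 2023) make IV a positively weighted average of effects, through conditions on the unobserved responses. Goff (2024) characterizes the selection models that identify the effect for a fixed set of response types, whatever the data. I fix the data instead, and let the groups depend on the DGP. Poirier & Słoczyński (2024) study when a single weighted estimand is the effect for a subpopulation, and how large that subpopulation can be.

The tools behind the sufficiency proofs are classical. They are the nestedness of maximizers on a lattice (Topkis 1978) and the chord construction of Chacon & Walsh (1976), which is closely tied to Blackwell's (1953) comparison of dichotomies. The idea of combining decision makers to improve on their frontier appears in Barreno et al. (2007). To my knowledge, the identification results and their converses are new.

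Section 2 sets out the model. Sections 3 and 4 give the two characterizations. Section 5 discusses what the data alone can establish. Section 6 extends the sufficiency result of Section 3 to continuous instruments and ordered treatments, and Section 7 concludes. Proofs are in the appendix.

## 2 Framework and assumptions

The instrument $Z$ has support $\{0,\dots,K\}$. Let $D_k\in\{0,1\}$ be a subject's treatment when $Z=k$, and call $T=(D_0,\dots,D_K)$ her type. Her potential outcomes are $Y_0$ and $Y_1$, and $\Delta=Y_1-Y_0$. We observe $Z$, $D=D_Z$ and $Y$. Always takers have $T=(1,\dots,1)$, never takers have $T=(0,\dots,0)$, and all other subjects are switchers. Let
$$p_k=P(D=1|Z=k),\qquad \mu_k=E(Y|Z=k).$$
The next two assumptions are maintained.

**Assumption 2.1** (Valid instrument) *$Y=Y_D$, $(Y_0,Y_1,T)$ is independent of $Z$, and $Y_0$ and $Y_1$ are integrable.*

**Assumption 2.2** (Distinct treatment rates) *$p_0<p_1<\dots<p_K$.*

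Values with equal treatment rates can be pooled beforehand. Assumption 2.1 gives
$$p_k=E[D_k],\qquad \mu_k=E[Y_0+\Delta D_k].\tag{2.1}$$
For $1\le k\le K$, the first stage and the Wald ratio of step $k$ are
$$s_k=p_k-p_{k-1},\qquad W_k=\frac{\mu_k-\mu_{k-1}}{s_k}.$$
Let $G$ be the piecewise affine function that interpolates the points $(p_k,\mu_k)$. Its slopes $W_1,\dots,W_K$ form the local IV curve.

For $j<k$, write ND$(j,k)$ for the condition that $D_j\le D_k$ almost surely. Full ND requires it for every pair. Only the threshold types $e_0,\dots,e_{K+1}$ can then occur, where $e_l$ is treated under $k$ if and only if $k\ge l$.

I now define the two conclusions of interest. Let $V$ be uniform on $[0,1]$ and independent of $(Y_0,Y_1,T,Z)$. It serves only to split types at random.

**Definition 2.1** *A resistance index is a variable $U=u(T,V)$ such that:*

1. *$U$ is uniform on $[0,1]$;*
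2. *$u(t,v)\le u(t',v)$ whenever $t\ge t'$ coordinatewise, for $t,t'$ in the support of $T$;*
3. *almost surely, always takers have $U\le p_0$ and never takers have $U>p_K$.*

*The **index property** holds if some resistance index satisfies*
$$E[Y_0+\Delta 1\{U\le p_k\}]=\mu_k\quad\text{for every }k.\tag{2.2}$$

Equation (2.2) implies $E[\Delta\,|\,p_{k-1}<U\le p_k]=W_k$. The expectation is taken under the true DGP. This is stronger than saying that some other DGP without defiers could have produced the data.

In the judge example, $1\{U\le p_k\}$ is the decision of a panel of all the judges. The panel uses a randomized voting rule that respects unanimity, and an additional vote for treatment never makes treatment less likely. The index property says that a nested sequence of such panels reproduces each judge's treatment rate and mean outcome.

**Definition 2.2** *The **partition property** holds if there are disjoint groups of switchers $CV_1,\dots,CV_K$, defined from $(T,V)$, such that*
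$$P(CV_k)=s_k,\qquad E[\Delta|CV_k]=W_k\quad\text{for every }k.$$

These groups play the role of de Chaisemartin's comvivors, although $CV_k$ need not consist of compliers for step $k$. The index property implies the partition property, with $CV_k=\{p_{k-1}<U\le p_k\}$.

Next come the two conditions. An interior value $k\in\{1,\dots,K-1\}$ is *falling* if $W_{k+1}<W_k$, *rising* if $W_{k+1}>W_k$, and *flat* otherwise. Discard the flat values. A *run* is a maximal set of consecutive remaining values that are all falling or all rising. In addition, $\{0\}$ and $\{K\}$ are runs.

**Assumption 2.3** (No defiers across runs: NDR) *ND$(j,k)$ holds whenever $j<k$ belong to different runs.*

For an interior value $k$, let $I_k$ be the open interval with endpoints $W_k$ and $W_{k+1}$. It is the set of levels that the curve crosses at $k$. Set $I_0=I_K=\mathbb R$.

**Assumption 2.4** (No defiers at a common level: NDL) *ND$(j,k)$ holds whenever $j<k$ and $I_j\cap I_k\neq\emptyset$.*

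The intervals within a run are disjoint, so full ND $\Rightarrow$ NDR $\Rightarrow$ NDL. For a strictly monotone curve, NDR and NDL both say that $D_0\le D_k\le D_K$ for all $k$. They then allow $2^{K-1}$ types of switchers, whereas full ND allows $K$.

The converse results use a condition on the data. Define
$$\nu^1_l(A)=P(Y\in A,D=1|Z=l)-P(Y\in A,D=1|Z=l-1),\qquad 0\le l\le K,$$
$$\nu^0_l(A)=P(Y\in A,D=0|Z=l-1)-P(Y\in A,D=0|Z=l),\qquad 1\le l\le K+1,$$
where terms conditioning on $Z=-1$ or $Z=K+1$ are zero. The testable implication of full ND is that these measures are nonnegative (Kitagawa 2015).

**Assumption 2.5** (Strict testable implications) *The measures $\nu^d_l$ are nonnegative and nonzero. For each $d$ they are mutually absolutely continuous, and for at least one $d$ they are not concentrated at a point.*

With a binary outcome, it suffices that all the probabilities $P(Y=y,D=d|Z=k)$ be positive and that Kitagawa's inequalities be strict.

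Finally, let $\mathcal R$ be a set of pairs $(j,k)$, with $j<k$, on which a researcher is willing to assume ND. As ND is transitive, I take $\mathcal R$ to be transitive. A DGP is *$\mathcal R$-compatible* if it satisfies Assumption 2.1, satisfies ND on $\mathcal R$, and generates the observed distribution of $(Y,D,Z)$.

## 3 Identification of the MTE curve under NDR

**Theorem 3.1**

1. *If NDR holds, the index property holds. Moreover, $U$ can be chosen so that $E[\Delta|U=x]=W_k$ for every $k$ and almost every $x\in(p_{k-1},p_k)$.*
2. *Suppose Assumption 2.5 holds and $\mathcal R$ omits a pair of values in different runs. Then for every small $\varepsilon>0$ there is an $\mathcal R$-compatible DGP in which a share $1-\varepsilon$ of subjects have threshold types and the index property fails.*

Under Assumption 2.5, the index property therefore holds in every $\mathcal R$-compatible DGP if and only if $\mathcal R$ contains all the pairs in different runs.

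Table 1 illustrates the first part. There are 30 subjects and four judges, who treat 0, 12, 18 and 30 of them. The Wald ratios are $(6,3,0)$.

| Type | Subjects | Effect | In $CV_1$ | In $CV_2$ | In $CV_3$ |
|---|---|---|---|---|---|
| (0,1,1,1) | 9 | 8 | 8 | 1 | 0 |
| (0,0,1,1) | 9 | 2 | 4 | 5 | 0 |
| (0,1,0,1) | 3 | 0 | 0 | 0 | 3 |
| (0,0,0,1) | 9 | 0 | 0 | 0 | 9 |

*Table 1: CD fails, but the index property holds.*

Between judges 1 and 2 there are nine compliers with effect 2, and three defiers with effect 0. The ratio $W_2=3$ exceeds both effects, so CD fails. Yet the last three columns define groups of sizes 12, 6 and 12, with average effects 6, 3 and 0. They also respect the ordering of types.

Now change the effect in the first row from 8 to 0. The curve becomes $(0,3,0)$, and the defiers straddle its peak. No subpopulation has an average effect of 3.

To see why the shape matters, represent a voting rule by the point whose coordinates are its treatment rate and its mean outcome. Given two rules, one can treat when both do, or when at least one does. The two new points have the same sum as the two old ones. Consequently, the rules at the vertices of the upper frontier are nested, however much the judges disagree. That frontier lies above every judge. If the judges' own curve is concave and has the same endpoints, it can be reached from the frontier by repeatedly pooling adjacent ranks. Convex curves are reached from the lower frontier in the same way. NDR allows these constructions to be joined from one run to the next.

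**Corollary 3.1** *Suppose $D_0\le D_k\le D_K$ almost surely for every $k$, as is automatic if $p_0=0$ and $p_K=1$.*

1. *If $W_1,\dots,W_K$ is monotone, the index property holds.*
2. *Whatever the shape of the curve, the slope of the least concave majorant of $G$ equals $E[\Delta|U=x]$ almost everywhere on $(p_0,p_K)$, for some resistance index $U$. The same holds for the greatest convex minorant.*

These two slopes are the decreasing and increasing isotonic regressions of the $W_k$ with weights $s_k$. Under the condition of the corollary, each is thus the MTE curve of some resistance index, even if the data reject full ND.

A strictly decreasing curve also has a choice interpretation. Suppose a subject with $U\in(p_0,p_K]$ observes only the index $U$ of Theorem 3.1, and gets treated when her expected gain exceeds a cost in $I_k$, for an interior $k$. Her decision is $1\{U\le p_k\}$. So a Roy model, run on the actual population with its actual potential outcomes, reproduces the first stage and the reduced form.

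Lastly, the index is close to actual behavior when defiers are few.

**Proposition 3.1** *Suppose the curve is strictly monotone and $|\Delta|\le\bar\Delta$. Let $\eta$ be the share of non-threshold types. Every resistance index satisfying (2.2) satisfies, for $1\le k\le K-1$,*
$$P\big(1\{U\le p_k\}\ne D_k\big)\le\eta\left(1+\frac{4(K+1)\bar\Delta}{|W_k-W_{k+1}|}\right).$$

When $\eta=0$, the groups defined by $U$ are the usual groups of compliers.

## 4 Identification of local effects under NDL

If the groups need not be ordered, fewer restrictions suffice.

**Theorem 4.1**

1. *If NDL holds, the partition property holds, and the groups can be chosen to partition $\{D_0=0,D_K=1\}$.*
2. *Suppose Assumption 2.5 holds and $\mathcal R$ omits a pair $(j,k)$ with $I_j\cap I_k\ne\emptyset$. Then for every small $\varepsilon>0$ there is an $\mathcal R$-compatible DGP in which a share $1-\varepsilon$ of subjects have threshold types and the partition property fails.*

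For example, let the curve be $(4,2,0,1)$. Values 1 and 2 are falling and value 3 is rising. Beyond the pairs involving an extreme value, the partition property needs only ND$(2,3)$. The index property also needs ND$(1,3)$. Neither needs ND$(1,2)$.

Two-stage least squares with a saturated first stage is algebraically a convex combination of the $W_k$ (Imbens & Angrist 1994). Under NDL, it is therefore a convex combination of average effects in disjoint groups, with the same weights and group sizes as under full ND.

Theorem 4.1 also shows why one cannot go much beyond mean effects. Let
$$a_k=\frac1{s_k}\left(\int y\,d\nu^0_k,\ \int y\,d\nu^1_k\right).$$
Under full ND, these are the mean potential outcomes of the compliers of step $k$.

**Proposition 4.1** *Suppose Assumption 2.5 holds, $K\ge3$, and no three consecutive points $a_k$ are collinear. If $\mathcal R$ omits any pair, there is an $\mathcal R$-compatible DGP in which no groups as in Definition 2.2 satisfy $E[(Y_0,Y_1)|CV_k]=a_k$ for all $k$.*

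## 5 Testability

Which pairs are needed depends only on the ordering of the $W_k$, which is identified. With a monotone curve, the remaining assumption concerns the two extreme values. The next theorem removes it for part of the curve.

Let $\ell_k$ be the line through $(p_{k-1},\mu_{k-1})$ and $(p_k,\mu_k)$. Suppose $Y_0,Y_1\le\bar y$, and write $x_+=\max(x,0)$. Call step $k$ *certified* if
$$\ell_k(p_z)\ge\mu_z\quad\text{for every }z,\tag{5.1}$$
$$\ell_k(p_0)-\mu_0\ge E[(\bar y-Y+W_k)_+\,D\,|\,Z=0],\tag{5.2}$$
$$\ell_k(p_K)-\mu_K\ge E[(\bar y-Y-W_k)_+\,(1-D)\,|\,Z=K].\tag{5.3}$$
All three conditions involve observables only.

**Theorem 5.1** *Suppose $Y_0,Y_1\le\bar y$. With no restriction on defiers, there is a resistance index $U$ such that, for every certified step $k$,*
$$E[\Delta\,|\,p_{k-1}<U\le p_k]=W_k.$$
*Suppose instead that $|\Delta|\le\bar\Delta$, and that $P(D_0>\min_zD_z)$ and $P(D_K<\max_zD_z)$ are at most $\eta$. Then the same conclusion holds with the right-hand sides of (5.2) and (5.3) replaced by $\eta(\bar\Delta+|W_k|)$.*

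Applying the theorem to $-Y$ covers outcomes bounded below and lines that pass below all the points.

Consider a binary outcome with
$$p=(0.1,\,0.45,\,0.55,\,0.9),\qquad \mu=(0.4,\,0.575,\,0.585,\,0.48).$$
Such data arise, for instance, if $Y_0$ has mean 0.4 for every threshold type, and $Y_1$ has means 0.4, 0.9, 0.5 and 0.1 for $e_0,\dots,e_3$. The curve is $(0.5,0.1,-0.3)$. For $k=2$, the left-hand sides of (5.2) and (5.3) both equal 0.14. The right-hand sides are at most 0.11 and 0.09. Step 2 is thus certified, here and for all nearby distributions. In every DGP compatible with these data, $W_2$ is the average effect among subjects ranked between the 45th and 55th percentiles of a resistance index.

Certification is only a sufficient condition. It is most useful when the curve is steep and treatment rates range widely.

## 6 Extensions

### 6.1 Extension to continuous instruments

Let $Z$ have support $[a,b]\subseteq[0,1]$, labelled so that $E[D_z]=z$. Under Assumption 2.1, $\mu(z)=E[Y_0+\Delta D_z]$ is the regression of $Y$ on $Z$. In Definition 2.1, let $T$ record the decisions on a countable dense set of values, and replace $p_0,p_K$ by $a,b$.

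**Theorem 6.1** *Let $a=z_0<\dots<z_n=b$. Suppose $\mu$ is continuous, and is concave or convex on each $[z_{i-1},z_i]$. Suppose ND$(z,z')$ holds whenever $z<z'$ and one of the two values is a $z_i$. Then there is a resistance index such that*
$$E[\Delta|U=x]=\mu'(x)\quad\text{for almost every }x\in(a,b).$$

If $[a,b]=[0,1]$ and $n=1$, the ND requirement is automatic.

### 6.2 Extension to ordered treatments

Let $D_k\in\{0,\dots,J\}$, as with sentence lengths, with integrable potential outcomes $Y_0,\dots,Y_J$. Put $p_k=E[D|Z=k]$. Keep Assumptions 2.1 and 2.2, and define $W_k$, the runs and NDR as before.

**Theorem 6.2** *If NDR holds, there are treatments $D^*_0\le\dots\le D^*_K$ with $D_0^*=D_0$ and $D_K^*=D_K$, each a function of $(T,V)$ that is nondecreasing in $T$, such that $E[D^*_k]=p_k$ and $E[Y_{D^*_k}]=\mu_k$. Consequently,*
$$W_k=\sum_{j=1}^J\frac{P(D^*_{k-1}<j\le D^*_k)}{s_k}\,E[Y_j-Y_{j-1}\,|\,D^*_{k-1}<j\le D^*_k].$$

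Each Wald ratio is thus an average causal response in the sense of Angrist & Imbens (1995), along a single increasing schedule of doses.

## 7 Concluding comments

How much monotonicity a local IV curve needs depends on its shape. For the curve to be an MTE curve, it suffices to rule out defiers between different runs, the extreme values included. For its points to be average effects in disjoint groups, it suffices to rule them out between values that cross a common level. Under Assumption 2.5, neither set of pairwise restrictions can be weakened. A researcher with a valid instrument who finds a monotone curve therefore has only the comparisons with the two extreme values to defend. If those are doubtful and the outcome is bounded, she can check whether Theorem 5.1 certifies part of the curve.

## A Proofs

Replacing $Y$ by $-Y$ exchanges falling and rising values, and concave and convex curves. It leaves Assumptions 2.1–2.5 and the two properties unchanged. I use this symmetry several times.

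### A.1 Rules and paths

Let $\mathcal T$ be the support of $T$. A *rule* is a nondecreasing function $q:\mathcal T\to[0,1]$ with $\min_kt_k\le q(t)\le\max_kt_k$. Put
$$p(q)=E[q(T)],\qquad m(q)=E[Y_0+\Delta q(T)],\qquad \phi(q)=(p(q),m(q)).$$
By (2.1), the rule $\delta_k(t)=t_k$ has $\phi(\delta_k)=(p_k,\mu_k)$. Three facts will be used.

(a) The set of rules is convex, and closed under pointwise minimum $\wedge$ and maximum $\vee$.

(b) $\phi$ is affine. In particular, $\phi(q\wedge q')+\phi(q\vee q')=\phi(q)+\phi(q')$.

(c) If $q\le q'$, then $p(q)\le p(q')$, with equality only if $q=q'$.

A *path* on $[\alpha,\beta]$ is a continuous, piecewise affine, nondecreasing map $x\mapsto q^x$ into the set of rules, with $p(q^x)=x$. Its *curve* is $H(x)=m(q^x)$. If $q\le q'$, linear interpolation gives a path from $q$ to $q'$ with an affine curve, which I call a *segment*. Replacing part of a path by a segment replaces that part of its curve by the chord.

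**Lemma A.1** *Let $S$ be a nonempty finite set of rules. There is a path from $\bigwedge S$ to $\bigvee S$ whose curve is concave and satisfies $H(p(q))\ge m(q)$ for all $q\in S$. There is another whose curve is convex and satisfies the reverse inequalities.*

**Proof of Lemma A.1:** Let $L$ be the closure of $S$ under $\wedge$ and $\vee$, which is finite. Choose $g_0,\dots,g_n\in L$ whose images are the vertices, from left to right, of the upper boundary of the convex hull of $\phi(L)$. By (c), $g_0=\bigwedge S$ and $g_n=\bigvee S$.

Let $\lambda$ be the slope of the edge from $\phi(g_{i-1})$ to $\phi(g_i)$. Both $g_{i-1}$ and $g_i$ maximize $m-\lambda p$ over $L$. By (b), so do $g_{i-1}\wedge g_i$ and $g_{i-1}\vee g_i$. Hence $\phi(g_{i-1}\wedge g_i)$ lies on that edge, and $p(g_{i-1}\wedge g_i)\ge p(g_{i-1})$. By (c), $g_{i-1}\wedge g_i=g_{i-1}$, that is, $g_{i-1}\le g_i$.

Joining the $g_i$ by segments gives the first path. The second follows by symmetry. QED.

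**Lemma A.2** *Consider a path on $[\alpha,\beta]$ with curve $H$. Let $\Gamma$ be continuous, concave and piecewise affine. Suppose $\Gamma=H$ at $\alpha$ and $\beta$, and $\Gamma\le H$ at each kink of $\Gamma$. Then there is a path with the same first and last rules whose curve is $\Gamma$. The same holds if $\Gamma$ is convex and $\Gamma\ge H$ at its kinks.*

**Proof of Lemma A.2:** By symmetry, consider the concave case. Replace the path by a segment on each maximal interval where $\Gamma$ is affine. The new curve, still denoted $H$, satisfies $H\ge\Gamma$ everywhere.

Write $\Gamma$ as the minimum of finitely many affine functions, and let $\ell$ be one of them. Since $H\le\ell$ at $\alpha$ and $\beta$, the set $\{H>\ell\}$ is a finite union of open intervals at whose endpoints $H=\ell$. Replacing the path by a segment on each of them changes its curve to $\min(H,\ell)$. After doing so for every $\ell$, the curve is $\min(H,\Gamma)=\Gamma$. The first and last rules are never changed. QED.

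**Lemma A.3** *Consider a path on $[\alpha,\beta]\supseteq[p_0,p_K]$ with curve $H$. There is a resistance index such that $E[Y_0+\Delta1\{U\le x\}]=H(x)$ on $[\alpha,\beta]$. Hence $E[\Delta|U=x]=H'(x)$ almost everywhere on that interval.*

**Proof of Lemma A.3:** Set $F(x|t)=q^x(t)$ on $[\alpha,\beta]$, and extend it affinely to $F(0|t)=0$ and $F(1|t)=1$. This is consistent when $\alpha=0$ or $\beta=1$, since then $q^\alpha=0$ or $q^\beta=1$. Define $u(t,v)=\inf\{x:F(x|t)\ge v\}$.

As $F$ is nondecreasing in $t$, $u$ is nonincreasing in $t$. Moreover, $P(U\le x|T,Y_0,Y_1)=F(x|T)$. This gives both the uniformity of $U$ and the stated equality. Finally, $F(\alpha|T)=1$ for always takers and $F(\beta|T)=0$ for never takers. QED.

### A.2 Sufficiency

**Proof of Theorem 3.1, part 1:** List the runs in order as $\{0\},\rho_1,\dots,\rho_n,\{K\}$. If $n=0$, then $G$ is affine and is the curve of the segment from $\delta_0$ to $\delta_K$.

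Otherwise, apply Lemma A.1 to $\{\delta_k:k\in\rho_i\}$ for each $i$. Take the concave path for a falling run and the convex path for a rising run. By NDR, the maximum of the rules in one run is below the minimum of the rules in the next. These paths can therefore be joined by segments into a single path from $\delta_0$ to $\delta_K$. Its curve $H$ equals $G$ at $p_0$ and $p_K$, and
$$H(p_k)\ge G(p_k)\ \text{ for falling }k,\qquad H(p_k)\le G(p_k)\ \text{ for rising }k.$$

Falling and rising runs alternate. So for $1\le i<n$, the intermediate value theorem gives a point
$$x_i\in[p_{\max\rho_i},\,p_{\min\rho_{i+1}}]\quad\text{with}\quad H(x_i)=G(x_i).$$
Set $x_0=p_0$ and $x_n=p_K$. All kinks of $G$ in $(x_{i-1},x_i)$ come from $\rho_i$. Lemma A.2 thus applies with $\Gamma=G$ on each nondegenerate interval $[x_{i-1},x_i]$. It preserves the rules at the $x_i$, so the pieces form a path with curve $G$.

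In both cases, Lemma A.3 concludes. QED.

**Proof of Corollary 3.1:** A monotone curve has at most one interior run, so NDR holds and part 1 follows. For part 2, apply Lemma A.1 to all the $\delta_k$, whose minimum is $\delta_0$ and whose maximum is $\delta_K$. The concave curve obtained lies above the least concave majorant of $G$ and has the same endpoints. Apply Lemmas A.2 and A.3. The convex case is symmetric. QED.

**Proof of Proposition 3.1:** By symmetry, take the curve to be decreasing. By (2.2), each $W_l$ is an average effect, so $|W_l|\le\bar\Delta$. By (2.1), $E[(\Delta-W_l)(D_l-D_{l-1})]=0$. Among threshold types, $D_l-D_{l-1}=1\{T=e_l\}$. Hence
$$\big|E[(\Delta-W_l)1\{T=e_l\}]\big|\le2\bar\Delta\eta.\tag{A.1}$$

Let $\lambda=(W_k+W_{k+1})/2$ and $d(t)=t_k-P(U\le p_k|T=t)$. Equations (2.1) and (2.2) give $E[(\Delta-\lambda)d(T)]=0$. Always takers and never takers contribute zero to this expectation, and non-threshold types contribute at most $2\bar\Delta\eta$ in absolute value. With (A.1), this yields
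$$\sum_{l=1}^KP(T=e_l)(W_l-\lambda)\,d(e_l)\le2(K+1)\bar\Delta\eta.$$
Both $W_l-\lambda$ and $d(e_l)$ are nonnegative for $l\le k$ and nonpositive for $l>k$. Moreover, $|W_l-\lambda|\ge(W_k-W_{k+1})/2$. The result follows, because the probability to be bounded is $E|d(T)|\le\eta+\sum_lP(T=e_l)|d(e_l)|$. QED.

The remaining proofs for Sections 3 and 4 use the following notation. For $\lambda\notin\{W_1,\dots,W_K\}$, write
$$X_\lambda=\{z:\lambda\in I_z\}=\{0=b_0<b_1<\dots<b_n=K\}.$$
Block $i$ is the set of steps $l$ with $b_{i-1}<l\le b_i$. The sign of $W_l-\lambda$ is constant within a block and alternates across blocks. Call a block *high* if that sign is positive. For any type $t$, let
$$h_\lambda(t)=\sum_{l:\,W_l>\lambda}(t_l-t_{l-1})=\sum_{i\text{ high}}(t_{b_i}-t_{b_{i-1}}).\tag{A.2}$$

**Proof of Theorem 4.1, part 1:** Under NDL, $D_{b_0}\le\dots\le D_{b_n}$. By (A.2), $h_\lambda(T)$ is then binary and at most $D_K-D_0$.

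Let $w_1>\dots>w_N$ be the distinct values of the $W_k$. Define $\tilde D_0=0$ and
$$\tilde D_i=\sum_{k:\,W_k\ge w_i}(D_k-D_{k-1}),\qquad 1\le i\le N.$$
Each $\tilde D_i$ equals $h_\lambda(T)$ for $\lambda$ slightly below $w_i$. So the $\tilde D_i$ are binary, and $\tilde D_0\le\tilde D_i\le\tilde D_N=D_K-D_0$.

Regard them as the potential treatments of an auxiliary instrument. By (2.1), its first stages are $\sum_{k:W_k=w_i}s_k$ and its Wald ratios are the decreasing numbers $w_i$. Its never takers are the subjects outside $\{D_0=0,D_K=1\}$. Corollary 3.1 therefore partitions $\{D_0=0,D_K=1\}$, using only $T$ and independent randomization, into groups with those sizes and with average effects $w_i$.

Split group $i$ at random into subgroups of sizes $s_k$, one for each $k$ with $W_k=w_i$. The two independent randomizations can both be generated from $V$. QED.

### A.3 Necessity

Assumption 2.5 holds in this subsection. Let $\tau(t)=E[\Delta|T=t]$, and let $Sw$ denote the set of switchers.

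Suppose groups $CV_l$ satisfy Definition 2.2, and let $A_\lambda$ be the union of those with $W_l>\lambda$. As $A_\lambda$ is defined from $(T,V)$ and contained in $Sw$,
$$\sum_{l=1}^Ks_l(W_l-\lambda)_+=E[(\tau(T)-\lambda)1_{A_\lambda}]\le E[(\tau(T)-\lambda)_+1_{Sw}].\tag{A.3}$$

I first build a DGP without defiers. Put $s_0=p_0$ and $s_{K+1}=1-p_K$. Give type $e_l$ the mass $s_l$ and the outcome distribution
$$P_l=(\nu^0_l/s_l)\otimes(\nu^1_l/s_l).$$
The two undefined marginals, that of $Y_0$ for $l=0$ and that of $Y_1$ for $l=K+1$, are copied from $P_1$. This DGP generates the data, because the sums of the $\nu_l^d$ telescope. The $P_l$ are mutually absolutely continuous, and $\int\Delta\,dP_l=W_l$ for $1\le l\le K$.

Let $\Lambda$ be the set of $\lambda\notin\{W_1,\dots,W_K\}$ with $P_1(\Delta>\lambda)>0$ and $P_1(\Delta<\lambda)>0$. It is nonempty, because $P_1$ is a product measure with a nondegenerate factor. By mutual absolute continuity, it contains every point between $\min_lW_l$ and $\max_lW_l$ other than the $W_l$. Hence it meets every nonempty $I_j$ and every nonempty $I_j\cap I_k$.

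**Lemma A.4** *Let $t$ be a non-threshold type and $\lambda_0\in\Lambda$. There is a number $r>\lambda_0$, and also a number $r<\lambda_0$, with the following property. For all small $\varepsilon>0$, some DGP generates the data and has types $e_0,\dots,e_{K+1},t$, with $P(T=t)=\varepsilon$ and $\tau(t)=r$. For each fixed $\lambda\notin\{W_1,\dots,W_K\}$ and all small $\varepsilon$, $\tau(e_l)-\lambda$ has the sign of $W_l-\lambda$ for $1\le l\le K$, and*
$$E[(\tau(T)-\lambda)_+1_{Sw}]-\sum_{l=1}^Ks_l(W_l-\lambda)_+=\varepsilon\big[(r-\lambda)_+-(r-\lambda)h_\lambda(t)\big].\tag{A.4}$$

**Proof of Lemma A.4:** Let $P^*$ be $P_1$ conditioned on the event
$$\{\Delta>\lambda_0\}\cap\{dP_1/dP_l\le N\text{ for all }l\},$$
which has positive probability for large $N$. Then $P^*$ is bounded by a constant multiple of each $P_l$, and $r=\int\Delta\,dP^*>\lambda_0$. Using $\{\Delta<\lambda_0\}$ instead gives $r<\lambda_0$.

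Put $c_0=t_0$, $c_l=t_l-t_{l-1}$ for $1\le l\le K$, and $c_{K+1}=1-t_K$. Define the DGP by
$$P\big((Y_0,Y_1)\in\cdot\,,T=t\big)=\varepsilon P^*,\qquad P\big((Y_0,Y_1)\in\cdot\,,T=e_l\big)=s_lP_l-\varepsilon c_lP^*.$$
For small $\varepsilon$, these measures are nonnegative and nonzero. Their total mass is one because $\sum_lc_l=1$. Since $\sum_{l\le k}c_l=t_k$ and $\sum_{l>k}c_l=1-t_k$, the distribution of $(Y,D)$ given $Z=k$ is unchanged.

As $\varepsilon\to0$, $\tau(e_l)\to W_l$, which gives the claim about signs. Finally,
$$P(T=e_l)(\tau(e_l)-\lambda)=s_l(W_l-\lambda)-\varepsilon c_l(r-\lambda).$$
Summing over the steps with $W_l>\lambda$, and adding the contribution $\varepsilon(r-\lambda)_+$ of type $t$, gives (A.4). QED.

For a pair $(j,k)\notin\mathcal R$ with $j<k$, define the type $t^{jk}$ by
$$t^{jk}_z=1\iff z=j,\ \text{ or }(j,z)\in\mathcal R,\ \text{ or }z>k.$$
It equals 0 before $j$, 1 at $j$, 0 at $k$, and 1 after $k$. By transitivity, $t^{jk}_z\le t^{jk}_{z'}$ whenever $(z,z')\in\mathcal R$. The DGP of Lemma A.4 with $t=t^{jk}$ is thus $\mathcal R$-compatible.

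**Proof of Theorem 4.1, part 2:** Take $\lambda\in I_j\cap I_k\cap\Lambda$, so that $j,k\in X_\lambda$. By transitivity, $\mathcal R$ omits a pair $(b_{i-1},b_i)$ of consecutive elements of $X_\lambda$. By symmetry, assume that block $i$ is high.

Let $t=t^{b_{i-1}b_i}$. Its increment over block $i$ is $-1$. Its only other nonzero increments are over blocks $i-1$ and $i+1$, which are not high when they exist. So $h_\lambda(t)=-1$.

Apply Lemma A.4 with $r<\lambda$. The right-hand side of (A.4) is $\varepsilon(r-\lambda)<0$. Thus (A.3) cannot hold, and the partition property fails. QED.

**Proof of Theorem 3.1, part 2:** If $\mathcal R$ omits a pair with $I_j\cap I_k\ne\emptyset$, the previous proof applies, since the index property implies the partition property. So assume that $\mathcal R$ contains all such pairs. In particular, it contains every pair in different runs that involves $0$ or $K$.

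*Step 1: the DGP.* By transitivity, $\mathcal R$ omits a pair $j<k$ in two adjacent interior runs. By symmetry, assume that $j$ is falling and $k$ is rising. Take $\lambda_1\in I_j\cap\Lambda$ and $\lambda_2\in I_k\cap\Lambda$. Apply Lemma A.4 with $t=t^{jk}$ and $r>\max(\lambda_1,\lambda_2)$.

All pairs within $X_{\lambda_1}$ belong to $\mathcal R$, so $t$ is nondecreasing along $X_{\lambda_1}$. It moves from 0 to 1 over the block ending with step $j$. That block is high because $j$ is falling. Likewise, $t$ is nondecreasing along $X_{\lambda_2}$, and it moves from 0 to 1 over the block starting with step $k+1$. That block is high because $k$ is rising. Hence
$$h_{\lambda_1}(t)=h_{\lambda_2}(t)=1.$$

*Step 2: any index must agree with actual decisions on $X_{\lambda_1}$ and $X_{\lambda_2}$.* Suppose a resistance index satisfies (2.2). Since $t_0=0$ and $t_K=1$, always takers have mass $p_0$ and never takers have mass $1-p_K$. So $Sw=\{p_0<U\le p_K\}$ almost surely.

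Fix $\lambda\in\{\lambda_1,\lambda_2\}$. The right-hand side of (A.4) is zero, so (A.3) is an equality for $CV_l=\{p_{l-1}<U\le p_l\}$. As $\tau(T)\ne\lambda$ on $Sw$, this forces
$$A_\lambda=Sw\cap\{\tau(T)>\lambda\}\quad\text{almost surely}.\tag{A.5}$$

For $1\le l\le K$ and almost every $v$, let $N(l,v)\in\{1,\dots,n\}$ be the number $i$ such that $p_{b_{i-1}}<u(e_l,v)\le p_{b_i}$. The types $e_l$ decrease with $l$, so $N(l,v)$ is nondecreasing in $l$. By (A.5), block $N(l,v)$ is high if and only if the block containing $l$ is high. Therefore $N(l,v)$ increases strictly each time $l$ passes from one block to the next. There are $n$ blocks and only $n$ possible values, so $N(l,v)$ is the number of the block containing $l$.

Thus, for every $b\in X_\lambda$, $1\{U\le p_b\}=D_b$ almost surely among threshold types. Both variables have mean $p_b$, and $t$ is the only other type. Hence $P(U\le p_b|T=t)=t_b$.

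*Step 3: contradiction.* Apply Step 2 to $j\in X_{\lambda_1}$ and to $k\in X_{\lambda_2}$. Since $t_j=1$ and $t_k=0$, subjects of type $t$ almost surely have both $U\le p_j$ and $U>p_k$. This is impossible, as $p_j<p_k$. QED.

**Proof of Proposition 4.1:** By transitivity, $\mathcal R$ omits some pair $(k-1,k)$. For nonzero $\theta_0$ and $\theta_1$, consider the outcome $\theta_DY$, whose potential outcomes are $\theta_dY_d$. This transformation of the data is one-to-one and preserves Assumption 2.5. The new Wald ratios are $W'_l=(-\theta_0,\theta_1)\cdot a_l$.

If $2\le k\le K-1$, the vectors $a_k-a_{k-1}$ and $a_k-a_{k+1}$ are linearly independent. So $\theta$ can be chosen with $W'_k>\max(W'_{k-1},W'_{k+1})$. If $k=1$, choose it with $W'_1\ne W'_2$. If $k=K$, choose it with $W'_{K-1}\ne W'_K$.

In each case, $I_{k-1}\cap I_k\ne\emptyset$ for the new outcome. Theorem 4.1 gives an $\mathcal R$-compatible DGP in which the partition property fails for that outcome. Groups with means $a_l$ would satisfy it, so they do not exist. QED.

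### A.4 Proofs for Sections 5 and 6

**Proof of Theorem 5.1:** Let $\underline q=\bigwedge_z\delta_z$ and $\overline q=\bigvee_z\delta_z$. Since $\ell_k$ has slope $W_k$,
$$m(\underline q)-\ell_k(p(\underline q))=\mu_0-\ell_k(p_0)+E\big[(W_k-\Delta)(D_0-\underline q(T))\big],$$
$$m(\overline q)-\ell_k(p(\overline q))=\mu_K-\ell_k(p_K)+E\big[(\Delta-W_k)(\overline q(T)-D_K)\big].$$
We have $0\le D_0-\underline q(T)\le D_0$ and $W_k-\Delta\le\bar y-Y_1+W_k$. By Assumption 2.1, the first expectation is therefore at most the right-hand side of (5.2). Similarly, $0\le\overline q(T)-D_K\le1-D_K$ and $\Delta-W_k\le\bar y-Y_0-W_k$, so the second is at most the right-hand side of (5.3). Under the alternative hypotheses, both expectations are at most $\eta(\bar\Delta+|W_k|)$.

For a certified step, $\ell_k$ thus lies weakly above $\phi(\underline q)$, $\phi(\overline q)$ and all the points $(p_z,\mu_z)$. Let $\Gamma$ be the upper boundary of the convex hull of these points. Then $\Gamma=\ell_k$ on $[p_{k-1},p_k]$ for every certified $k$.

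Lemma A.1, applied to all the $\delta_z$, gives a path from $\underline q$ to $\overline q$ whose concave curve lies above $\Gamma$ and has the same endpoints. Lemmas A.2 and A.3 conclude. QED.

**Proof of Theorem 6.1:** Let $\mathcal Z$ be a countable dense subset of $[a,b]$ containing the $z_i$, and let $T=(D_z)_{z\in\mathcal Z}$. Take finite sets $\mathcal Z_N$ that contain the $z_i$ and increase to $\mathcal Z$.

Apply Lemmas A.1 and A.2 to the values of $\mathcal Z_N$ in each $[z_{i-1},z_i]$. The minimum of their rules is $\delta_{z_{i-1}}$ and the maximum is $\delta_{z_i}$, so the resulting paths join. This gives rules $q^N_z$, for $z\in\mathcal Z_N$, that are nondecreasing in $z$ and satisfy
$$E[q^N_z(T)]=z,\qquad E[Y_0+\Delta q^N_z(T)]=\mu(z),\qquad q^N_a(T)=D_a,\qquad q^N_b(T)=D_b.\tag{A.6}$$
Extend each rule to types outside the support by taking its maximum over the smaller types in the support, or zero if there are none. It remains nondecreasing in the type.

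Consider the elements of $L^2$ of the distribution of $T$ that have a nondecreasing version with values in $[0,1]$. They form a bounded convex set. This set is closed, as one sees by taking the pointwise $\liminf$ of an almost surely convergent subsequence. It is therefore weakly sequentially compact. Along a diagonal subsequence, $q^N_z$ converges weakly to some $q_z$ in this set, for every $z\in\mathcal Z$. The rules are uniformly bounded, so the convergence also holds against the integrable function $E[\Delta|T]$. Hence the $q_z$ satisfy (A.6), and $q_z\le q_{z'}$ almost surely for $z<z'$.

For $x\in[a,b)$, put
$$F(x|t)=\inf\{q_z(t):z\in\mathcal Z,\ z>x\}.$$
Put $F(b|t)=q_b(t)$, taking $q_b\equiv1$ if $b=1$, and extend $F$ affinely outside $[a,b]$ as in Lemma A.3. Then $F$ is right-continuous in $x$ and nondecreasing in both arguments. By dominated convergence and the continuity of $\mu$,
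$$E[F(x|T)]=x,\qquad E[Y_0+\Delta F(x|T)]=\mu(x)\quad\text{on }[a,b].$$
Define $U$ from $F$ as in Lemma A.3. It is a resistance index, because $F(a|T)\ge D_a$ and $F(b|T)=D_b$ almost surely. Differentiating $E[Y_0+\Delta1\{U\le x\}]=\mu(x)$ gives the result. QED.

**Proof of Theorem 6.2:** Now call a rule a function $q(t,j)$, for $t\in\mathcal T$ and $1\le j\le J$, that is nondecreasing in $t$, nonincreasing in $j$, and lies between $1\{\min_kt_k\ge j\}$ and $1\{\max_kt_k\ge j\}$. Put $\delta_k(t,j)=1\{t_k\ge j\}$ and
$$p(q)=\sum_{j=1}^JE[q(T,j)],\qquad m(q)=E[Y_0]+\sum_{j=1}^JE[(Y_j-Y_{j-1})q(T,j)].$$
Facts (a)–(c) hold, $\phi(\delta_k)=(p_k,\mu_k)$, and ND between two values orders the corresponding rules. The construction of the path in Theorem 3.1 uses nothing else. It therefore gives a path from $\delta_0$ to $\delta_K$ with curve $G$.

Set $D^*_k=\sum_j1\{V\le q^{p_k}(T,j)\}$. Since rules are nonincreasing in $j$, $D^*_k\ge j$ if and only if $V\le q^{p_k}(T,j)$. The stated properties of the $D_k^*$ follow. The formula for $W_k$ comes from taking expectations in
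$$Y_{D^*_k}-Y_{D^*_{k-1}}=\sum_{j=1}^J(Y_j-Y_{j-1})\,1\{D^*_{k-1}<j\le D^*_k\}.$$
QED.
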